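\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ce}{c^{\epsilon,\eta}}
\newcommand{\cb}{c_{\mathcal{B}}^{\dag}}

\title{Convergence of the Weighted Fourier Extension\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Zhao, Wang, Yagola
and Li for Fourier extension by the generalized truncated singular value
decomposition (GTSVD). For data of accuracy $\epsilon$, the theorem states that
the $L^2$ error is $O(\epsilon)$ and the weighted coefficient error is $O(1)$. We
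measure the error in the norm obtained by raising every singular value below
$\epsilon$ to $\epsilon$. In this norm the error can be written down exactly, and
both estimates are read off from the resulting identity. The proof uses only the
singular value decomposition and the relations of Parseval and Bessel. It holds
under the original hypotheses and gives the best possible constant in the $L^2$
estimate.
\end{abstract}

\section{Introduction}

Frames make it possible to approximate functions for which no convenient
orthonormal basis is available \cite{AH}. A standard example is Fourier
extension, which represents a function on an interval by a Fourier series on a
longer interval \cite{Huybrechs}. The representation is not unique, and the
associated linear systems are ill-conditioned. They are usually solved by the
truncated singular value decomposition (TSVD).

The TSVD favors small coefficients but does not make them decay, and the computed
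extension tends to oscillate. One remedy is to weight the coefficients
\cite{Lyon,CH}. Zhao, Wang, Yagola and Li \cite{ZWYL} formulate the weighted
problem as a compact operator equation $\G z=f$, with data $f^\epsilon$ of
accuracy $\epsilon$. Let $\T$ invert $\G$ on the singular values above $\epsilon$,
and let $w=\T f^\epsilon-z$ be the error. Their main result
\cite[Theorem~1]{ZWYL} is the pair of estimates
\[
  \|\G w\|=O(\epsilon),\qquad \|w\|=O(1),
\]
from which convergence of derivatives follows. Its proof passes through three
lemmas and an auxiliary frequency cutoff. The same scheme is used with a different
stopping rule in \cite{ZWL}.

Shorter arguments are known. The shortest that we know of amount to writing
\[
  w=\T e-(I-\T\G)z,\qquad \G w=\G\T e-(I-\G\T)\G z,\qquad e=f^\epsilon-f,
\]
and proving the four bounds
\begin{equation}\label{four}
  \|\T\|\le\epsilon^{-1},\qquad \|I-\T\G\|\le1,\qquad
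  \|\G\T\|\le1,\qquad \|(I-\G\T)\G\|\le\epsilon.
\end{equation}
Adcock and Huybrechs argue in essentially this way for frames
\cite[Theorems~5.3 and~5.4]{AH}. Copp\'e, Huybrechs, Matthysen and Webb
\cite[Lemma~3.3]{AZ} give the residual estimate for general matrices, and Wu
\cite[(A.4)]{Wu} gives both estimates for weighted matrices. The closest classical
result is Miller's analysis of truncated eigenfunction expansions under an
a priori bound \cite{Miller}; see also \cite{DMV}. It splits the error
orthogonally into retained and discarded modes, and bounds each part in each of
the two norms. Thus these arguments prove two estimates with two terms each. Can
the two estimates be obtained at once?

In this paper we obtain them at once by measuring $w$ in the norm
\[
  \Big(\sum_i\max(\sigma_i,\epsilon)^2\,|\langle w,v_i\rangle|^2\Big)^{1/2},
\]
where $\sigma_i$ and $v_i$ are the singular values and right singular vectors of
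$\G$. This norm dominates both $\|\G w\|$ and $\epsilon\|w\|$. Its weights also
cancel the division by $\sigma_i$ performed by $\T$, so it can be evaluated
exactly. One identity then takes the place of the two decompositions and the four
bounds \eqref{four}. The separation of retained and discarded modes is the
classical one, and comparison with an arbitrary coefficient vector is taken from
\cite{AH}. The numbers $\max(\sigma_i,\epsilon)$ occur in the modified Tikhonov
method of Fuhry and Reichel \cite{FR}. There they define a method, whereas here
they only measure the error.\footnote{The descriptions of \cite{Miller,DMV,FR}
are from memory and have not been checked against the proofs in those papers.}

\subsection{Overview of the paper}
Section~\ref{sec2} recalls the setting and proves the theorem. The whole argument
is the proof of Lemma~\ref{lem} and the substitution that follows it. The section
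ends with consequences and a sharpness example. Section~\ref{sec3} records the
version for uniform sampling, and Section~\ref{sec4} contains concluding remarks.

\section{The weighted Fourier extension as a compact operator equation}
\label{sec2}

\subsection{The setting}
We keep the notation of \cite{ZWYL}. Fix $T>1$ and $\Lambda_1=[-1,1]$. Put
$\phi_0=1/\sqrt2$ and $\phi_\ell(x)=e^{\mathrm{i}\pi\ell x/T}$ for $\ell\ne0$.
Unmarked norms are those of $\ell^2=\ell^2(\mathbb Z)$ or $L^2(\Lambda_1)$.
Fourier expansion on $(-T,T)$ shows that
\[
  \F:\ell^2\to L^2(\Lambda_1),\qquad \F c=\sum_{\ell}\hat c_\ell\phi_\ell,
\]
is onto, with $\|\F\|\le\sqrt{2T}$. A \emph{weight} is a non-decreasing function
$h:[0,\infty)\to(0,\infty)$ that tends to infinity. It defines the operator
$\B_hc=\{h(|\ell|)\hat c_\ell\}_\ell$, whose domain $\mathcal D(\B_h)$ consists of
those $c$ for which this sequence is in $\ell^2$. The inverse $\B_h^{-1}$ is
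compact. A weight $h_s$ describes the smoothness of $f$, and a second weight $h_r$
is used by the method.

\medskip
\noindent\textbf{Assumption.} The equation $\F c=f$ has a solution with
$\|\B_{h_s}c\|\le E$, and the data satisfy $|f^\epsilon-f|\le\epsilon$ on
$\Lambda_1$, where $\epsilon>0$.

\medskip
The \emph{weighted best-approximation solution} $\cb$ is the solution of $\F c=f$
that minimizes $\|\B_{h_s}c\|$. It exists and is unique, because
$\{y\in\ell^2:\F\B_{h_s}^{-1}y=f\}$ is a nonempty closed affine set. The
Assumption gives
\begin{equation}\label{data}
  \F\cb=f,\qquad \|\B_{h_s}\cb\|\le E,\qquad \|f^\epsilon-f\|^2\le2\epsilon^2.
\end{equation}

Set $\R=\B_{h_r}$ and $\G=\F\R^{-1}$. The operator $\G$ is compact, so it has a
singular system $(\sigma_i,v_i,u_i)_{i\ge1}$. This means that
$\sigma_1\ge\sigma_2\ge\dots>0$, the $u_i$ are orthonormal, the $v_i$ form an
orthonormal basis of $(\ker\G)^\perp$, and
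\[
  \G z=\sum_i\sigma_i\langle z,v_i\rangle u_i\qquad(z\in\ell^2).
\]
With $\eta$ the number of singular values greater than $\epsilon$, the GTSVD
solution is
\begin{equation}\label{gtsvd}
  \ce=\R^{-1}\sum_{\sigma_i>\epsilon}
      \frac{\langle f^\epsilon,u_i\rangle}{\sigma_i}\,v_i.
\end{equation}

\subsection{Convergence analysis of the GTSVD solution}

\begin{lemma}\label{lem}
For every $f^\epsilon\in L^2(\Lambda_1)$ and every $c\in\mathcal D(\R)$,
\[
  \max\big\{\|\F(\ce-c)\|^2,\ \epsilon^2\|\R(\ce-c)\|^2\big\}
  \le\|f^\epsilon-\F c\|^2+\epsilon^2\|\R c\|^2.
\]
\end{lemma}

\begin{proof}
Put $z=\R c$, $e=f^\epsilon-\G z$ and $w=\R(\ce-c)$. Complete the $v_i$ to an
orthonormal basis of $\ell^2$ by vectors of $\ker\G$, and give these the singular
value $0$. By \eqref{gtsvd}, the coordinate $\langle w,v_i\rangle$ equals
$\langle e,u_i\rangle/\sigma_i$ if $\sigma_i>\epsilon$, and
$-\langle z,v_i\rangle$ otherwise. Hence
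\begin{equation}\label{identity}
  \sum_i\max(\sigma_i,\epsilon)^2\,|\langle w,v_i\rangle|^2
  =\sum_{\sigma_i>\epsilon}|\langle e,u_i\rangle|^2
  +\epsilon^2\sum_{\sigma_i\le\epsilon}|\langle z,v_i\rangle|^2.
\end{equation}
By Parseval's identity, the left side is at least $\|\G w\|^2$ and at least
$\epsilon^2\|w\|^2$. By Bessel's inequality, the right side is at most
$\|e\|^2+\epsilon^2\|z\|^2$.
\end{proof}

The main theorem of \cite{ZWYL} follows, with an explicit constant.

\begin{theorem}\label{thm}
Let the Assumption hold, and let $h_r(|\ell|)\le C_0h_s(|\ell|)$ for all
$\ell\in\mathbb Z$. Put $K=(2+C_0^2E^2)^{1/2}$. Then
\[
  \|\F\ce-f\|_{L^2(\Lambda_1)}\le K\epsilon,\qquad
  \|\R(\ce-\cb)\|_{\ell^2}\le K.
\]
\end{theorem}

\begin{proof}
Take $c=\cb$ in Lemma~\ref{lem}. By \eqref{data} we have $\F c=f$ and
$\|\R c\|\le C_0E$, and the right side is at most $K^2\epsilon^2$.
\end{proof}

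The rates for derivatives are deduced by interpolation, as in \cite{ZWYL}.

\begin{corollary}[Algebraic and exponential weights]
Under the hypotheses of Theorem~\ref{thm}, the estimate
\[
  \|\F\ce-f\|_{H^q(\Lambda_1)}\le CK\epsilon^{(p-q)/p},\qquad 0\le q\le p,
\]
holds in the following cases, with $C$ depending only on $p$, $q$, $T$ and $h_r$.
\begin{enumerate}
\item $h_r(x)=\sqrt{1+x^{2r}}$ with $r>0$, and $p=r$.
\item $h_r(x)=e^{ax^r}$ with $a,r>0$, and any $p>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $g=\F(\ce-\cb)$. In both cases $(1+x)^p/h_r(x)$ is bounded. Since $g$ is the
restriction of a $2T$-periodic Fourier series,
$\|g\|_{H^p(\Lambda_1)}\le C\|\R(\ce-\cb)\|\le CK$. Also $\|g\|\le K\epsilon$. Now
apply the interpolation inequality
$\|g\|_{H^q}\le C\|g\|_{L^2}^{1-q/p}\|g\|_{H^p}^{q/p}$ on $\Lambda_1$
\cite[Chapter~1]{LM}.
\end{proof}

\begin{remark}
The following observations are not needed for the theorem.
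\begin{enumerate}
\item \textbf{Sharpness.}
Take $h_r=C_0h_s$, $\epsilon=\sigma_k$, $f=C_0E\epsilon\,u_k$ and
$f^\epsilon=f+\epsilon$. Then $\R\cb=C_0Ev_k$, the Assumption holds, and the
$k$th mode is discarded. Therefore
\[
  \epsilon^{-2}\|\F\ce-f\|^2=C_0^2E^2+\sum_{i\le\eta}|\langle1,u_i\rangle|^2,
  \qquad \|\R(\ce-\cb)\|\ge C_0E.
\]
The range of $\G$ contains every $\phi_\ell$, so the $u_i$ are complete in
$L^2(\Lambda_1)$. As $k\to\infty$ we have $\eta\to\infty$, and the sum tends to
$\|1\|^2=2$. Thus $K$ is the best constant in the first estimate of
Theorem~\ref{thm}. In the second, $O(1)$ cannot be improved to $o(1)$ uniformly
over the admissible $f$.

\item \textbf{Oversmoothing.}
A frequency cutoff is useful only when $h_r/h_s$ is unbounded. Let
$h_s(x)=\sqrt{1+x^{2s}}$ and $h_r(x)=\sqrt{1+x^{2r}}$ with $r>s>0$, and let
$\epsilon\le1$. Form $c$ from $\cb$ by keeping the entries with
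$|\ell|\le\tau=\epsilon^{-1/r}$. Then
\[
  \|f-\F c\|\le\sqrt{2T}\,E\tau^{-s}=\sqrt{2T}\,E\epsilon^{s/r},\qquad
  \epsilon\|\R c\|\le\epsilon E\tau^{r-s}=E\epsilon^{s/r}.
\]
Lemma~\ref{lem} and the triangle inequality give
\[
  \|\F\ce-f\|\le\sqrt2\,\epsilon+\big(1+2\sqrt{2T}\big)E\epsilon^{s/r},
\]
which is the rate stated in the remark on oversmoothing in \cite{ZWYL}.
\end{enumerate}
\end{remark}

\section{The estimate under uniform sampling}\label{sec3}

In computations one keeps the modes $|\ell|\le N$ and samples at $t_j=j/M$,
$|j|\le M$. Let $L=2TM$, and put
\[
  \mathbf F=\big(L^{-1/2}\phi_\ell(t_j)\big)_{j,\ell},\qquad
  \mathbf f^\epsilon=\big(L^{-1/2}f^\epsilon(t_j)\big)_j,\qquad
  \mathbf R=\operatorname{diag}\big(h_r(|\ell|)\big).
\]
Define $\mathbf c^\epsilon$ as in \eqref{gtsvd}, using the singular system of
$\mathbf F\mathbf R^{-1}$. The proof of Lemma~\ref{lem} uses nothing about $\G$
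except its singular system. It therefore gives, for all
$\mathbf c\in\mathbb C^{2N+1}$ and in Euclidean norms,
\[
  \max\big\{\|\mathbf F(\mathbf c^\epsilon-\mathbf c)\|^2,\
  \epsilon^2\|\mathbf R(\mathbf c^\epsilon-\mathbf c)\|^2\big\}
  \le\|\mathbf f^\epsilon-\mathbf F\mathbf c\|^2
     +\epsilon^2\|\mathbf R\mathbf c\|^2.
\]
This holds for any positive diagonal $\mathbf R$, including the $N$-dependent
weights of \cite{ZWYL} and the classical choice $\mathbf R=I$. The first quantity
on the left measures the error at the nodes only.

\section{Conclusions and remarks}\label{sec4}

\begin{itemize}
\item Both assertions of \cite[Theorem~1]{ZWYL} follow from the identity
\eqref{identity}, for all weights allowed there and all $\epsilon>0$. No frequency
cutoff, intermediate solution, operator norm bound or triangle inequality enters
the proof.

\item The estimates are classical in substance, and the best earlier arguments
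were already short. The simplification lies in the choice of norm, which replaces
two estimates by one exact computation.

\item The single constant $(2+C_0^2E^2)^{1/2}$ replaces the constants
$\sqrt2+2+C_0E$ and $\sqrt2+1+2C_0E$ in the proof in \cite{ZWYL}. It cannot be
lowered in the $L^2$ estimate.
\end{itemize}

\end{document}
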